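# Lower bounds for greedy relabeling of noisy two-class data

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm of Daniels and Velikova makes a data set monotone by changing labels one at a time. Experiments on noisy monotone data have led to the conjecture that it needs hardly more changes than the minimum. We study this conjecture for two classes, with labels flipped independently with probability $p\in(0,1/2)$, as the number of observations tends to infinity. For every $p$ we construct two distributions on which the greedy algorithm gives nearly all points the label 0, whatever their true labels are. One has two dependent attributes, and the other has many independent binary attributes. On both, an optimal relabeling recovers almost all true labels. For $k\ge2$ independent continuous attributes, as in the experiments, we bound the fraction of labels that the greedy algorithm gets wrong for the worst monotone target. For fixed $k$ it is positive, and equals $\exp(-\Theta(p^{-1/(k-1)}))$ as $p\to0$. Its supremum over $k$ lies between constant multiples of $p/\ln(1/p)$ and $p\sqrt{\ln(1/p)}$.

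## 1 Introduction

A class label is often known to increase with the attributes. A loan applicant who scores at least as well as an accepted applicant on every criterion, for example, should be accepted too. Recorded labels contain errors, and a common remedy is to change as few of them as possible so that the data become monotone.

Feelders, Velikova, and Daniels (2006) compare two algorithms for this task: an exact algorithm based on network flows, and the greedy algorithm of Daniels and Velikova (2006). A seven-point example shows that the latter is not optimal. They then draw attributes uniformly, label the points by a monotone function and add random noise. From these experiments they conjecture that the number of greedy label changes is close to the minimum. Exact relabeling has been developed further since (Pijls and Potharst 2014; Stout 2021), and greedy maximum coverage has been analyzed on random bipartite graphs (Balkanski, Chatzitheodorou, and Sentenac 2026). We know of no analysis of greedy relabeling on random data.

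Worst-case examples do not decide a conjecture about randomly corrupted labels. We therefore analyze the random model itself, for two classes, noise rate $0<p<1/2$, and sample size tending to infinity. An optimal relabeling then recovers all but a vanishing fraction of the true labels. For the greedy algorithm we find the following.

1. For every $p$, there is a distribution of two dependent continuous attributes on which it gives almost all points the label 0, regardless of the target. For the constant target 1 it makes $(1-p)/p$ times the minimum number of changes. No monotone relabeling does worse.

2. For every $p$, independent binary attributes come arbitrarily close to the same failure, if there are enough of them.

3. With $k\ge 2$ independent continuous attributes, it can get a positive fraction of the labels wrong at every noise rate. For fixed $k$ and the worst target, this fraction is $\exp(-\Theta(p^{-1/(k-1)}))$ as $p\to0$.

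4. In the same setting, the fraction is $\Omega(p/\ln(1/p))$ for a constant target once $k$ exceeds a constant times $\ln(1/p)$. It is $O(p\sqrt{\ln(1/p)})$ for all $k$ and all targets.

Section 2 describes the model and the algorithm. Section 3 gives the two constructions, and section 4 treats independent continuous attributes. Section 5 states what remains open.

## 2 Preliminaries

We use the product order on $[0,1]^k$, and write ${\uparrow}S$ and ${\downarrow}S$ for the upset and the downset generated by a point or set $S$. A *band* is the intersection of an upset and a downset.

Let $\mu$ be a distribution on $[0,1]^k$ with a density or with finite support. Let the *target* $f:[0,1]^k\to\{0,1\}$ be monotone, let $0<p<1/2$, and put $q=1-p$. The data are $N$ independent copies of $(X,Y)$, where $X\sim\mu$ and $Y$ is $f(X)$ flipped independently with probability $p$. This is the noise model of Angluin and Laird (1988). We call an observation a *zero* or a *one* according to its current label.

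Let $\nu_y(S)=P(X\in S,Y=y)$, so that $p\mu\le\nu_y\le q\mu$. Let $\hat\nu_y(S)$ be the fraction of observations that lie in $S$ and have original label $y$. Then
$$\eta:=\sup\{|\hat\nu_y(S)-\nu_y(S)| : y\in\{0,1\},\ S\text{ a band}\}\to0\quad\text{almost surely.}$$
This is essentially the theorem of Blum (1955). For finite support it is the law of large numbers. For a density, cut the cube into $m^k$ equal cells. These form at most $km^{k-1}$ diagonal chains, and a downset splits at most one cell in each chain. Every band thus lies between two unions of cells that differ in volume by at most $2k/m$. The claim follows from absolute continuity and the law of large numbers for the cells.

All arguments below are deterministic on the event $\eta\to0$. Terms $o(1)$ refer to $N\to\infty$ with the other parameters fixed.

The *error* of a monotone relabeling is the fraction of observations whose final label differs from $f$. Let $g$ be the indicator of the upset generated by the final ones. The four sets $\{f=a,g=b\}$ are bands. Up to $O(\eta N)$ points, the relabeling changes a fraction $p$ of the labels in the two bands with $a=b$, and a fraction $q$ in the other two. A relabeling with error $\epsilon$ therefore makes $(p+(1-2p)\epsilon+o(1))N$ changes. Since $f$ itself has error 0, an optimal relabeling has error $o(1)$, and
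$$\frac{\text{number of changes}}{\text{minimum number of changes}}=1+\frac{1-2p}{p}\,\epsilon+o(1)\le\frac qp+o(1).\tag{1}$$

For two classes, the increase in consistently labeled points used by Feelders, Velikova, and Daniels (2006) takes a simple form. Put
$$\Delta(x)=\#\{\text{zeros in }{\uparrow}x\}-\#\{\text{ones in }{\downarrow}x\}.$$
The *gain* of a one at $x$ is $1+\Delta(x)$, and the gain of a zero at $z$ is $1-\Delta(z)$. They form a *violation* if $x\le z$, in which case their gains sum to at least 2. As long as there are violations, the greedy algorithm takes a point of largest gain among those in a violation, and relabels it together with its identical copies.

**Lemma 1.** *A downset without ones, or an upset without zeros, is never changed again. A relabeled point takes no part in later violations. If the attribute vectors are distinct, each step deletes a vertex of maximum degree from the graph of violations.*

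*Proof.* The points of a downset without ones are in no violation, so they are not selected. The same holds for an upset without zeros.

If a one at $x$ is in a violation, then any one strictly below $x$ is in a violation too, and has larger gain. Hence ${\downarrow}x$ contains no ones after $x$ is relabeled. With the dual statement for zeros, this proves the second claim.

For distinct points, the gain is at most the degree, with equality for minimal ones and maximal zeros. The maximum degree is attained at such a point. ∎

We write $\mathrm{Err}$ for the error of the greedy algorithm. The statement $\mathrm{Err}\ge a$ means that almost surely its lower limit as $N\to\infty$ is at least $a$, however ties are broken. Likewise, $\mathrm{Err}\le a$ refers to the upper limit. By (1), each such bound is also a bound on the number of changes. Note that the algorithm is symmetric under replacing every $x_i$ by $1-x_i$ and exchanging the two labels.

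## 3 Two distributions that defeat the greedy algorithm

Greedy covering is misled by instances with many layers of decreasing degree (Johnson 1974). Our examples use this idea, but we may choose only the distribution of the attributes, since the noise decides where the violations are. Long and Servedio (2010) prove a result in a similar spirit for boosting.

### 3.1 A sufficient condition for failure

**Lemma 2.** *Let $\varnothing=A_0\subseteq A_1\subseteq\dots\subseteq A_M\subseteq Z$ be downsets. Suppose that, whenever $A_j\ne A_{j-1}$,*
$$\inf_{x\in A_j\setminus A_{j-1}}\big[p\,\mu({\uparrow}x\cap Z)-q\,\mu(\{x\})\big]>\sup_{z\in Z}\ q\,\mu({\downarrow}z\setminus A_{j-1}).\tag{2}$$
*Then for every target, almost surely for all large $N$, every observation in $A_M$ ends with label 0.*

*Proof.* Consider a moment at which $A_M$ contains a one and no zero in $Z$ has been relabeled. Then all original zeros in $Z$ are still zeros, and all ones in $Z$ are original ones. Take the least $j$ such that $A_j$ contains a one, and let $x$ be a minimal one in $A_j$. Its gain is at least $N(\hat\nu_0({\uparrow}x\cap Z)-\hat\nu_1(\{x\}))$. The gain of a zero at $z\in Z$ is at most $N\hat\nu_1({\downarrow}z\setminus A_{j-1})$.

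By (2), once $\eta$ is small enough the first quantity is positive and exceeds the second. So $x$ is in a violation, the algorithm takes another step, and this step does not relabel a zero in $Z$. No point is relabeled twice, so eventually $A_M$ contains no ones. By Lemma 1 it stays that way. ∎

### 3.2 Two dependent attributes

Let $h(x)=1-x_1-x_2$. For $\alpha>0$, let $\mu_\alpha$ be the Dirichlet distribution with density $\alpha(\alpha+1)h^{\alpha-1}$ on the triangle $Z=\{h>0\}$.

**Theorem 1.** *If $\mu=\mu_\alpha$ with $\alpha<p/q$, then for every target the fraction of points with final label 1 tends to zero almost surely. Hence $\mathrm{Err}=\mu\{f=1\}$. For $f\equiv1$, the ratio in (1) tends to $q/p$.*

*Proof.* Integrating over the value $u$ of $h$, we find for $x,z\in Z$ and $a>0$ that
$$\mu({\uparrow}x)=\alpha(\alpha+1)\int_0^{h(x)}(h(x)-u)u^{\alpha-1}du=h(x)^{\alpha+1},$$
$$\mu({\downarrow}z\cap\{h\le a\})\le\alpha(\alpha+1)\int_0^a u\cdot u^{\alpha-1}du=\alpha a^{\alpha+1}.$$
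Choose $\rho\in(0,1)$ with $p\rho^{\alpha+1}>q\alpha$, and put $A_j=\{h\ge\rho^j\}$ for $j\ge1$. The left side of (2) is at least $p\rho^{j(\alpha+1)}$, and the right side is at most $q\alpha\rho^{(j-1)(\alpha+1)}$. Lemma 2 thus applies for every $M$, and $\mu(A_M)\to1$ as $M\to\infty$. ∎

### 3.3 Independent binary attributes

Dependence between the attributes is not needed. It is enough to have rare binary attributes with widely varying frequencies.

**Theorem 2.** *For all $p\in(0,1/2)$ and $\delta\in(0,1)$ there is a product distribution on $\{0,1\}^k$, with $\ln k\le(p\delta)^{-O(1)}$, such that for every target, almost surely at least $(1-\delta-o(1))N$ points end with label 0. In particular, $\mathrm{Err}\ge\mu\{f=1\}-\delta$.*

*Proof.* Choose in turn the smallest integers $n$ and $d$, and the smallest power of two $m$, such that
$$n\ge2\ln(12/p),\qquad 3^{-d}e^{2n}\le\delta/2,\qquad (n/m)\,3^de^{2n}\le\delta/2 .$$
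For each $w\in\{dm+1,\dots,dm+m\}$, take $n2^w/m$ attributes of *weight* $w$. An attribute $i$ of weight $w_i$ equals 1 with probability $\pi_i=1/(1+2^{w_i})$. There are at most $n2^{(d+1)m}$ attributes, which gives the bound on $k$.

We identify a point $x$ with its set of attributes equal to 1, and let $w(x)$ be their total weight. The $\pi_i$ of any one weight sum to a number in $[n/(2m),n/m]$. Therefore
$$\mu(\{x\})=\mu_0\,2^{-w(x)},\qquad \mu_0:=\prod_i(1-\pi_i)\le e^{-n/2}\le \frac p{12},\qquad E\,3^{|X|}\le e^{2n}.$$

Let $Z$ be the downset of all sets whose subsets have pairwise distinct total weights. We claim that
$$P(X\notin Z\mid X\supseteq x)\le\delta/2\qquad\text{for }x\in Z,\ |x|\le d.\tag{3}$$
Condition on $X\supseteq x$. Let $\Sigma(y)$ be the set of combinations of the weights in $y$ with coefficients $0,\pm1$. If $X\notin Z$, then some $i\in X\setminus x$ has $w_i\in\Sigma(X\setminus\{i\})$. This last event is independent of whether $i\in X$. Under the conditioning, the probability that $X\notin Z$ is thus at most
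$$E\sum_{i\notin x}\pi_i\,1[w_i\in\Sigma(X)]\le\frac nm\,E\,3^{|X|}\le\frac nm\,3^de^{2n},$$
which proves (3).

Put $A_j=\{x\in Z: w(x)<j\}$ and $M=d(d+1)m+1$. By the choice of weights, $A_M=\{x\in Z:|x|\le d\}$. Markov's inequality for $3^{|X|}$, and (3) with $x=\varnothing$, give $\mu(A_M)\ge1-\delta$.

It remains to check (2). A point $x\in A_j\setminus A_{j-1}$ has weight $j-1$ and at most $d$ elements, so
$$\mu({\uparrow}x)=2^{1-j}\prod_{i\in x}(1-\pi_i)\ge 2^{1-j}/2 .$$
By (3), the left side of (2) is at least $2^{1-j}(p/4-q\mu_0)$. The subsets of $z\in Z$ outside $A_{j-1}$ have distinct integer weights, all at least $j-1$. The right side is therefore at most $2^{1-j}\cdot2q\mu_0$. Since $3q\mu_0<p/4$, Lemma 2 applies. ∎

## 4 Independent continuous attributes

We now turn to the setting of the experiments. Independent attributes with continuous distributions can be made uniform by applying their distribution functions, which almost surely preserves the order of the data. So in this section $\mu$ is uniform on $[0,1]^k$, with $k\ge2$. We put $\lambda=\ln(1/p)$.

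**Theorem 3.** *For a constant target,*
$$\mathrm{Err}\ge\exp\!\big(-k\lceil(ek/p)^{1/(k-1)}\rceil\big).$$
*For every target,*
$$\mathrm{Err}\le4\sqrt k\,\exp\!\big(-(q/p)^{1/(k-1)}/(2e)\big).$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following properties. For a constant target and $k\ge C\lambda$, we have $\mathrm{Err}\ge cp/\lambda$. For every target and every $k\ge2$, we have $\mathrm{Err}\le Cp\sqrt\lambda$.*

### 4.1 Counting relabeled points

Both parts of Theorem 4 rest on a bound for the volume of thin layers. It is related to continuous Sperner theorems (Mitsis, Pelekis, and Vlasák 2019), and its factor $\sqrt k$ arises as in the bound on the total influence of a monotone function (O'Donnell 2014). The proof uses the Brunn–Minkowski inequality: $\mathrm{vol}(K+K')^{1/k}\ge\mathrm{vol}(K)^{1/k}+\mathrm{vol}(K')^{1/k}$ for nonempty compact $K,K'\subset\mathbb R^k$ (Gardner 2002).

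Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The *height* $\sigma(x)=k^{-1/2}\sum_i\Phi^{-1}(x_i)$ is standard normal under $\mu$. Define $J$ on $[0,1]$ by $J(\Phi(-a))=e^{-a_+^2/2}$, where $a_+=\max(a,0)$. It is nondecreasing and concave, because $(\varphi\circ\Phi^{-1})'=-\Phi^{-1}$.

**Lemma 3.** *Let $V={\uparrow}W$ for a finite set $W$, let $G(z)=\mu({\downarrow}z\cap V)$, and let $S$ be an upset. For $0\le u\le v$ and $s>0$,*
$$\mu\{z\in V\cap S: u\le G(z)^{1/k}\le v\}\le2\sqrt k\,(v-u)\,J(\mu(S))^{1-2/k},\tag{4}$$
$$\int_{S\cap\{G\le s\}}G\,d\mu\le\frac{2s^{1+1/k}}{\sqrt k}\,J(\mu(S))^{1-2/k}.\tag{5}$$

*Proof.* Put $T=G^{1/k}$. If $z\in V$ and $z'\ge z$, then $({\downarrow}z\cap V)+[0,z'-z]\subseteq{\downarrow}z'\cap V$. By Brunn–Minkowski,
$$T(z')\ge T(z)+\prod_i(z_i'-z_i)^{1/k}.$$
Write $z_i=\Phi(\xi_i)$ and $\xi=\zeta+\sigma(1,\dots,1)/\sqrt k$, with $\zeta$ orthogonal to $(1,\dots,1)$. Under $\mu$, the variables $\zeta$ and $\sigma$ are independent standard Gaussians of dimensions $k-1$ and 1.

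Fix $\zeta$. Then $T$ is nondecreasing in $\sigma$, and almost everywhere on the part of this line in $V$,
$$\frac{dT}{d\sigma}\ge\frac1{\sqrt k}\prod_i\varphi(\xi_i)^{1/k}=\frac{e^{-(|\zeta|^2+\sigma^2)/(2k)}}{\sqrt{2\pi k}}.$$
Let $m(\zeta)$ be the conditional probability of $S$. Since $S$ is an upset, $e^{-\sigma^2/2}\le J(m(\zeta))$ on $S$. The set in (4) meets the line in an interval $I$, and
$$\int_I\varphi(\sigma)\,d\sigma\le\sqrt k\,e^{|\zeta|^2/(2k)}\int_I e^{-(1-1/k)\sigma^2/2}\,\frac{dT}{d\sigma}\,d\sigma\le\sqrt k\,(v-u)\,e^{|\zeta|^2/(2k)}J(m(\zeta))^{1-2/k}.$$
By the inequalities of Hölder and Jensen, the expectation of the product of the last two factors is at most
$$\big(E\,e^{|\zeta|^2/4}\big)^{2/k}\big(E\,J(m(\zeta))\big)^{1-2/k}\le2^{(k-1)/k}J(\mu(S))^{1-2/k}.$$
This proves (4), which bounds the density of $T$ on $V\cap S$. Since $G=0$ outside $V$, integrating $T^k$ gives (5). ∎

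The *level* of a relabeled point is its degree at the time of relabeling, divided by $N$. *Stage* $t$ is the first moment at which all degrees are at most $tN$. By Lemma 1, a point of level at most $t$ still has its original label at stage $t$. For $j\ge0$ put
$$t_j=2^{-j},\qquad r_j=\tfrac14\sqrt k\;t_j^{1/k},\qquad\text{so that}\qquad r_j/k\le2(r_j-r_{j+1}).\tag{6}$$

**Lemma 4.** *Let $B$ be an upset on which $\nu_1=\kappa\mu$, where $\kappa\in\{p,q\}$. Let $W$ be a set of original ones in $B$ that are relabeled at levels at most $t$. Define $V$ and $G$ as in Lemma 3.*

*(a) Every point $z$ that is a zero at stage $t$ satisfies $\kappa G(z)\le t+\eta$.*

*(b) $|W|/N\le2\kappa\sqrt k\,(t/\kappa)^{1/k}+o(1)$.*

*(c) Suppose $t=t_j$, and all points of $W$ have level above $t/2$ and height at least $-R$. With $s=2t/\kappa$ and $S=\{\sigma>r_j-R\}$,*
$$\frac{|W|}N\le\frac{4p}t\int_{S\cap\{G\le s\}}G\,d\mu+o(1)\le\frac{64p}\kappa\Big(\frac2\kappa\Big)^{1/k}\frac{r_j}k\,e^{-(1-2/k)(r_j-R)_+^2/2}+o(1).$$

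*Proof.* (a) No original one in $V$ is relabeled before stage $t$, since that would leave no ones below it. The degree of $z$ at stage $t$ is therefore at least $N\hat\nu_1({\downarrow}z\cap V)\ge N(\kappa G(z)-\eta)$.

(b) At stage $t$, each $x\in W$ has a zero above it. By (a), $W$ lies in the band $V\cap\{\kappa G\le t+\eta\}$. Now apply (4) with $S$ the whole cube.

(c) In the coordinates $\xi$ the density is at most $(2\pi)^{-k/2}$. Hence
$$\mu\{z\ge x:\sigma(z)\le\sigma(x)+r_j\}\le\frac{(r_j\sqrt k)^k}{(2\pi)^{k/2}\,k!}\le\Big(\frac{e}{4\sqrt{2\pi}}\Big)^kt\le\frac t8 .$$
At stage $t$, each $x\in W$ has more than $tN/2$ neighbors. If $\eta\le t/8$, at least $tN/4$ of them lie in $S$. They are original zeros, and by (a) they satisfy $G\le s$. Such a zero $z$ has at most $N(\kappa G(z)+\eta)$ neighbors in $W$. Counting edges in two ways gives
$$\frac t4\cdot\frac{|W|}N\le\kappa\int_{S\cap\{G\le s\}}G\,d\hat\nu_0+\eta\le\kappa(1-\kappa)\int_{S\cap\{G\le s\}}G\,d\mu+2\eta .$$
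For the last step, write the integral as $\int_0^1\hat\nu_0(S\cap\{u<G\le s\})\,du$ and note that these sets are bands contained in $B$. Since $\kappa(1-\kappa)\le p$, the first inequality follows. The second follows from (5). ∎

For the upper bounds we take $B=\{f=1\}$ and $\kappa=q$. The errors in $B$ are the observations in the band $B\cap{\downarrow}\{\text{final zeros}\}$. The original ones in this band are exactly the relabeled ones in $B$. Therefore
$$\#\{\text{errors in }B\}=q^{-1}\,\#\{\text{original ones in }B\text{ that are relabeled}\}+o(N).\tag{7}$$
By symmetry, a bound on this number that holds for all targets also holds for the errors outside $B$.

### 4.2 A fixed number of attributes

*Proof of Theorem 3.* For the lower bound we may take $f\equiv1$. Let $n=\lceil(ek/p)^{1/(k-1)}\rceil$. Cut $[0,n]^k$ into the $kn$ slabs $\ell\le\sum u_i\le\ell+1$, for $\ell=0,\dots,kn-1$. One slab has volume at least $n^{k-1}/k\ge e/p$. For this $\ell$, put
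$$Z=\Big\{z:\prod z_i\le e^{-\ell}\Big\},\qquad A_1=[0,e^{-n}]^k\subseteq Z .$$
The substitution $z_i=e^{-u_i}$ shows that $\mu({\uparrow}x\cap Z)\ge e^{-\ell-1}\cdot e/p$ for $x\in A_1$. On the other hand, $\mu({\downarrow}z)\le e^{-\ell}$ for $z\in Z$. So (2) holds with $M=1$, and $\mathrm{Err}\ge\mu(A_1)=e^{-kn}$.

For the upper bound, let $b=(q/p)^{1/(k-1)}$. We may assume $b\ge e$, since otherwise the bound exceeds 1. Let $H(s)=\mu\{u:\prod u_i\le s\}$. For $s=e^{-\ell}\le1$ and $\theta=e/b\le1$,
$$H(s)=s\sum_{i<k}\frac{\ell^i}{i!}\le s\,\theta^{1-k}e^{\theta\ell}=\frac{qs}p\,e^{\theta\ell-(k-1)} .$$
Hence $pH(s)<qs$ for all $s>s_0:=e^{-(k-1)b/e}$.

Suppose a one at $x\in B=\{f=1\}$ is relabeled at level $t$, and put $s=(t+\eta)/q$. By Lemma 4(a) with $W=\{x\}$, all its neighbors lie in the band $\{z\ge x:\prod(z_i-x_i)\le s\}$. Thus $t\le pH(s)+\eta$, that is, $qs\le pH(s)+2\eta$. By continuity, $s\le s_0+o(1)$, uniformly over all such $x$.

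Lemma 4(b) and (7) now bound the number of errors in $B$ by $(2\sqrt k\,s_0^{1/k}+o(1))N$. The same bound holds outside $B$, and $s_0^{1/k}\le e^{-b/(2e)}$. ∎

### 4.3 Many attributes

*Proof of the upper bound in Theorem 4.* Take $B=\{f=1\}$, $\kappa=q$ and $R=\sqrt{2\lambda}$. The points of height below $-R$ make up a fraction of at most $\Phi(-R)+o(1)\le p+o(1)$. By Lemma 4(b), we can fix $j_0$ such that the ones in $B$ of level at most $t_{j_0}$ also make up a fraction of at most $p+o(1)$.

To the other relabeled ones in $B$ we apply Lemma 4(c), for each $j<j_0$. By (6), their fraction is, up to $o(1)$, at most
$$256p\sum_j\frac{r_j}k\,e^{-(1-2/k)(r_j-R)_+^2/2}\le512p\int_0^{r_0}e^{-(1-2/k)(r-R)_+^2/2}\,dr\le512p\,(R+3).$$
Here we used $r_0<1$ for $k=2$, and $1-2/k\ge1/3$ for $k\ge3$. The bound follows from (7) and symmetry. ∎

For the lower bound we apply the same count to the noisy points. We show that the algorithm cannot correct most of them without also spoiling correct labels.

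*Proof of the lower bound in Theorem 4.* We may take $f\equiv0$. Lemma 4 then applies with $B=[0,1]^k$ and $\kappa=p$.

We first fix the constants, using $\lambda>\ln 2$. Let $r_*=C_1\sqrt\lambda$, with $C_1$ so large that
$$256\int_{r_*/2}^\infty e^{-r^2/6}dr\le p/8 .$$
Let $\varepsilon=c_1p/\lambda$ with $c_1<1$, and let $\Lambda=\ln(1/\varepsilon)$. Since $\Lambda\le(2+2\ln(1/c_1))\lambda$, we can choose $c_1$ so small that
$$\varepsilon\le p/4,\qquad 64\cdot448\,\sqrt\Lambda\,r_*\,\varepsilon\le p/8 .$$
Finally, choose $C$ so large that $k\ge C\lambda$ implies $k\ge3\Lambda$ and $k\ge896\sqrt\Lambda\,r_*$. All three constants are absolute. These choices give $k\ge3$, $(2/p)^{1/k}\le2$ and $\varepsilon^{-2/k}\le2$.

For $a\ge0$ we have the standard bounds $\varphi(a)/(1+a)\le\Phi(-a)\le e^{-a^2/2}$. They give $m\le J(m)\le7\sqrt\Lambda\,m$ for $\varepsilon\le m\le1$. Consequently,
$$J(m)^{1-2/k}\le14\sqrt\Lambda\,\max(m,\varepsilon)\qquad\text{for all }m\in[0,1].\tag{8}$$

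Suppose that for infinitely many $N$ some run has error at most $\varepsilon/2$. There are $(p/2+o(1))N$ original ones of nonnegative height, and at most $pN/8$ points end with label 1. So at least $(3p/8-o(1))N$ of these ones are relabeled. Let $W_j$ consist of those with level in $(t_j/2,t_j]$. We count them in three groups.

*Low levels.* By Lemma 4(b), we can fix $j_0$ such that the sets $W_j$ with $j\ge j_0$ together contain at most $(p/16+o(1))N$ points. From now on, $j<j_0$.

*Levels with $r_j>r_*$.* Lemma 4(c) with $R=0$ gives $|W_j|/N\le128(r_j/k)e^{-r_j^2/6}+o(1)$. By (6) and the choice of $r_*$, these sets together contain at most $(p/8+o(1))N$ points.

*Levels with $r_j\le r_*$.* Define $G$ from $W=W_j$, and put $s=2t_j/p$, so that $s^{1/k}\le8r_j/\sqrt k$. For $i\ge0$ let $m_i=\mu\{G>4^{-i}s\}$.

By Lemma 4(a), for large $N$ the upset $\{G>s\}$ contains no zeros at stage $t_j$. By Lemma 1, all its points end with the wrong label 1. Hence $m_0\le\varepsilon/2+2\eta\le\varepsilon$.

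Apply (4) with $S=\{G>4^{-i-1}s\}$ to the layer $4^{-i-1}s<G\le4^{-i}s$, for which $v-u\le2s^{1/k}/k$. Together with (8), this gives
$$m_{i+1}-m_i\le\theta_j\max(m_{i+1},\varepsilon),\qquad\text{where }\theta_j=448\sqrt\Lambda\,r_j/k\le1/2 .$$
By induction, $\max(m_i,\varepsilon)\le2^i\varepsilon$. Therefore
$$\int_{\{G\le s\}}G\,d\mu\le\sum_{i\ge0}4^{-i}s\cdot\theta_j2^{i+1}\varepsilon=4s\theta_j\varepsilon .$$
The first inequality of Lemma 4(c) now gives $|W_j|/N\le32\theta_j\varepsilon+o(1)$. By (6), the numbers $r_j/k$ in this group sum to at most $2r_*$. By the choice of $c_1$, these sets together contain at most $(p/8+o(1))N$ points.

The three groups contain at most $(5p/16+o(1))N$ points, which contradicts the lower bound $(3p/8-o(1))N$. Hence $\mathrm{Err}\ge\varepsilon/2=c_1p/(2\lambda)$. ∎

### 4.4 The target used in the experiments

Failure on uniform attributes is not confined to constant targets. For two attributes and two classes, Feelders, Velikova, and Daniels (2006) threshold $x_1\sin(\pi x_2/2)$ at half its maximum.

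**Proposition 5.** *Let $k=2$ and $f(x)=1[x_1\sin(\pi x_2/2)\ge1/2]$. If $0.45\le p<1/2$, then $\mathrm{Err}\ge a$ for some constant $a>0$.*

*Proof.* After reflecting the square and exchanging the labels, the target equals 1 on $\{x_1>1/2\}$. For $\beta>0$ put $\gamma=\beta(1+\beta)$, $\rho(x)=(x_1+\beta)(x_2+\beta)/\gamma$ and $Z=\{\rho\le1\}$. The curve $\rho=1$ joins $(1,0)$ to $(0,1)$. For $x,z\in Z$ and $0<v\le1$, integration gives
$$\mu({\uparrow}x\cap Z)=\gamma F_1(\rho(x)),\qquad\mu({\downarrow}z\cap\{\rho\ge v\})\le\gamma F_2(v),$$
where $F_1(v)=\int_v^1(1/u-1)\,du$ and $F_2(v)=\int_v^1\ln(1/u)\,du$.

The ratio of the two integrands is decreasing, and hence so is $F_1/F_2$. At $v=1/2$ we have $F_1/F_2=(2\ln2-1)/(1-\ln2)>1.25>q/p$. So $pF_1>qF_2$ on $(0,v_*]$ for some $v_*>1/2$.

Choose $\beta$ so small that $\rho(1/2,0)<v_*$. Take a partition $\rho(0,0)=v_0<\dots<v_M=v_*$ so fine that $pF_1(v_j)>qF_2(v_{j-1})$ for all $j\ge1$. Lemma 2 applies with $A_j=\{\rho\le v_j\}$ for $j\ge1$, and $A_M\cap\{x_1>1/2\}$ has positive area. ∎

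## 5 Conclusions

For large two-class samples, the quality of greedy relabeling depends strongly on the distribution of the attributes. With a few independent continuous attributes and little noise, its excess over the minimum is exponentially small in a power of $1/p$. This is consistent with the experiments of Feelders, Velikova, and Daniels (2006). The excess need not vanish, however, and with $O(\ln(1/p))$ such attributes the algorithm can leave nearly as many wrong labels as the noise introduced, up to a logarithmic factor. If either independence or continuity is dropped, it can get nearly every label wrong at any positive noise rate. The exact algorithm recovers almost all true labels in each of these cases.

Two questions remain open. For independent continuous attributes, Theorem 4 bounds the ratio in (1) by $O(\sqrt{\ln(1/p)})$, but we have not determined whether it is bounded by an absolute constant. Our upper bounds are also limited to two classes, since with more classes a relabeled point may take part in new violations.
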